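\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\Hs}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Z}{\mathcal Z}
\newcommand{\pin}{\pi^{\mathrm{in}}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Global Convergence of Policy Gradient with Optimal Logarithmic Regret for Entropy Regularized Linear-Quadratic Control with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
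\maketitle

\begin{abstract}
Diaz, Li and Zhang proved that sample-based regularized policy gradient (SB-RPG) converges globally for entropy-regularized linear-quadratic (LQ) control with multiplicative noise. Their theorem needs a scalar state, bounded noise, an admissible initial policy and at least order $\epsilon^{-4}$ rollouts. We give an on-policy version of the method and determine exactly what learning costs. The method converges from any initial policy, in any dimension and at any temperature. The noise needs only four moments, and no excitation condition is imposed. The policy run in episode $k$ is suboptimal by order $1/k$, and the regret after $T$ episodes is $(c_*+o(1))\log T$ almost surely, with an explicit $c_*$. For nondegenerate Gaussian noise this constant is optimal path by path: at almost every system, no learner has a smaller lower limit. In the scalar model, $c_*$ is of order $\tau^{-\alpha/2}$ as the temperature $\tau$ tends to zero, where $\alpha\in(0,1)$ solves a negative-moment equation for the optimal closed loop.
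\end{abstract}

\section{Introduction}
A reinforcement learning agent improves its policy from its own experience, and it pays for that experience. Two questions therefore arise for any learning method: how many trials it needs, and how much those trials cost. Linear-quadratic (LQ) control is the standard setting in which both can be answered precisely.

For policy gradient, the first question has a long history. Fazel et al.\ \cite{Fazel} proved global convergence despite non-convexity, and Malik et al.\ \cite{Malik} sharpened the sample bounds. Without multiplicative noise, $\widetilde O(1/\epsilon)$ samples are now known to suffice \cite{Ju,Moghaddam}, and Li and Xie \cite{LiXie} obtained this rate with polylogarithmic dependence on the confidence level. With multiplicative noise, Gravell et al.\ \cite{Gravell} and Li \cite{DLi} proved global convergence for bounded noise, given a stabilizing initial gain and a nonsingular initial covariance. Coppens and Patrinos \cite{Coppens} obtained suboptimality $O(1/N)$ for a model-based design from $N$ offline samples.

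The second question concerns the trade-off between exploration and exploitation, which entropy regularization is meant to manage \cite{WZZ}. In episodic LQ control, Szpruch et al.\ \cite{Szpruch} obtained regret $\widetilde O(T^{1/2})$ for additive noise, and Huang et al.\ \cite{Huang} obtained $\widetilde O(T^{3/4})$ for a scalar state with multiplicative noise. Both measure regret in the unregularized cost. Logarithmic regret is known when the optimal controller itself provides enough information \cite{Lai,Basei,ZLiu}, and for KL-regularized objectives in other models \cite{Zhao}. Liu \cite{ALiu} found the exact asymptotic constant of a plug-in method for KL-regularized learning with a generative model.

For the entropy-regularized LQ objective, convergence with exact gradients is studied in \cite{Guo,Giegrich,Zhu}. In particular, Guo et al.\ \cite{Guo} introduced regularized policy gradient (RPG). The closest work to ours is that of Diaz, Li and Zhang \cite{DLZ}, who combined RPG with zero-order estimates under multiplicative noise. Their main result \cite[Theorem 4.1]{DLZ} says that this method, SB-RPG, finds an $\epsilon$-optimal policy with probability $1-\kappa$. It assumes a scalar state, a bounded nonzero initial state, an admissible initial policy with $\Sigma\preceq I$, and $\tau\le2\sigma_{\min}(R)$. It also assumes an almost sure bound on rollout costs, which forces the noise to be bounded. The prescribed number of rollouts is at least of order $\epsilon^{-4}$. SB-RPG learns by perturbing the policy parameters, so it makes no use of the exploration that the entropy term provides.

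We show that this exploration is all that is needed. The paper makes three contributions.
\begin{enumerate}
\item Theorem \ref{thm:main} removes all the restrictions just listed. It assumes four moments of the noise and two of the initial state, both of which may be degenerate. The number of rollouts drops to $\widetilde O(1/\epsilon)$, and their mean length does not depend on $\epsilon$. The theorem also gives the limit law of the error and the exact almost sure regret, $(c_*+o(1))\log T$.
\item Theorem \ref{thm:lower} proves a matching almost sure lower bound, with the same constant, for Gaussian noise.
\item Theorem \ref{thm:temp} finds the order of $c_*$ at low temperature in the model of \cite{DLZ}. The exploration variance is proportional to $\tau$, yet $c_*$ grows more slowly than $\tau^{-1/2}$.
\end{enumerate}
To our knowledge, neither a regret bound nor an optimal constant was known for this problem.

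We keep the RPG updates but replace the zero-order estimator by a least-squares critic in the style of \cite{Bradtke}. The critic uses the states, the actions and the total cost of each rollout. Its plain form is model-free. The form that attains the optimal constant also fits the drift, and is model-based in that sense. Regret is measured in the regularized cost, so it is not comparable with the bounds of \cite{Szpruch,Huang}. The constant $c_*$ is explicit, whereas our finite-sample constants come from compactness and are not.

Several tools are borrowed. Discount annealing is used in \cite{Perdomo}, logarithmic laws for least squares go back to Lai \cite{Lai} and Wei \cite{Wei}, and our exponential inequality is from \cite{Bercu}. The lower bound builds on Rissanen's counting argument \cite{Rissanen}; see \cite{Ploberger} for an almost sure form. The equation for $\alpha$ is a negative-moment analogue of the one in Kesten--Goldie theory \cite{Goldie}.

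Section \ref{sec:form} formulates the problem. Section \ref{sec:rpg} studies RPG with a fixed critic, and Section \ref{sec:sample} proves the main theorem. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:temp} treats the scalar model. Theorems are proved where they are stated, and lemmas are proved in the appendices.

\section{Formulation}\label{sec:form}
We write $\Sy^k$ for the symmetric $k\times k$ matrices, and $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and linear maps. A quadratic form, its bilinear form and its matrix share one symbol. The relation $a\lesssim b$ means $a\le cb$, where $c$ may depend on the system, the initial policy and the settings of the algorithm, but not on $k$, $T$ or $\kappa$.

Let $x_t\in\R^d$, $u_t\in\R^n$, $m=d+n$ and $z_t=(x_t,u_t)$. The system is
\begin{equation}\label{eq:sys}
x_{t+1}=M_tz_t,
\end{equation}
where the $M_t$ are independent copies of a random $d\times m$ matrix $M$, independent of $x_0$. The entries of $M$ may be correlated in any way. The model of \cite{DLZ} is the case $d=1$ with
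\begin{equation}\label{eq:scalar}
x_{t+1}=Ax_t+Bu_t+Cx_tw_t^x+u_t^\top Dw_t^u .
\end{equation}
A \emph{policy} is a pair $\pi=(K,\Sigma)$ with $\Sigma\succ0$. It draws $u_t\sim\mathcal N(-Kx_t,\Sigma)$. For $\gamma\in(0,1)$, $\tau>0$ and $L=\operatorname{diag}(Q,R)$, its cost is
\[
f(\pi)=\sum_{t\ge0}\gamma^t\,\E\big[z_t^\top Lz_t+\tau\log\pi(u_t|x_t)\big]\in(-\infty,\infty].
\]
We call $\pi$ admissible if $f(\pi)<\infty$. Put $\G(Z)=\E[MZM^\top]$, with adjoint $\G^*(P)=\E[M^\top PM]$, and put $F_K=\binom{I}{-K}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $Q\succ0$, $R\succ0$, $\E|x_0|^2<\infty$ and $\E|M|^4<\infty$. For some $K$, unknown to the learner, the map $X\mapsto\gamma\G(F_KXF_K^\top)$ has spectral radius less than one.
\end{assumption}

The first lemma is classical \cite{DeKoning}. We need it for all discount factors up to $\gamma$.

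\begin{lemma}[Riccati equation]\label{lem:ric}
For $\beta\in[0,\gamma]$ the equations
\[
P=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux},\qquad H=L+\beta\G^*(P)
\]
have a unique solution $(P^\beta,H^\beta)$ with $P^\beta\succeq0$. It is continuous in $\beta$ and $\G$. For $K^\beta=(H^\beta_{uu})^{-1}H^\beta_{ux}$, the map $X\mapsto\beta\G(F_{K^\beta}XF_{K^\beta}^\top)$ has spectral radius less than one.
\end{lemma}

The data need not determine $\G$, since the state may stay in a subspace or on a quadric. The next lemma shows that the visible part of the system is the same for all policies. Let $\X$, $\Sp$ and $\Z$ be the smallest linear spaces that almost surely contain all $x_t$, all $x_tx_t^\top$ and all $z_tz_t^\top$, respectively. Let $\Pi_\X$, $\Pi_\Sp$ and $\Pi$ be the orthogonal projections onto them.

\begin{lemma}[Reachable spaces]\label{lem:reach}
These spaces do not depend on the policy. For $U\in\Sy^m$, the blocks of $\Pi U$ are $\Pi_\Sp U_{xx}$, $U_{ux}\Pi_\X$ and $U_{uu}$. Moreover $\G(\Z)\subset\Sp$, and $F_K\Sp F_K^\top\subset\Z$ for every $K$.
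\end{lemma}

Define
\[
\pi^\beta=\big(K^\beta\Pi_\X,\ \tfrac\tau2(H^\beta_{uu})^{-1}\big),\qquad
\pi_*=(K_*,\Sigma_*)=\pi^\gamma,\qquad f_*=f(\pi_*),
\]
and let $S_\pi=\sum_t\gamma^t\E[x_tx_t^\top]$.

\begin{lemma}[Cost gap]\label{lem:gap}
If $\pi=(K,\Sigma)$ is admissible, then
\begin{equation}\label{eq:gap}
f(\pi)-f_*=\tr\big((K-K_*)^\top H^\gamma_{uu}(K-K_*)S_\pi\big)
+\frac{\tau\big[\tr(\Sigma_*^{-1}\Sigma)-n-\log\det(\Sigma_*^{-1}\Sigma)\big]}{2(1-\gamma)} .
\end{equation}
In particular $\pi_*$ is optimal. Every policy near $\pi_*$ is admissible and satisfies $f(\pi)-f_*=\Hs(\pi-\pi_*)+O(|\pi-\pi_*|^3)$, where
\[
\Hs(\dot K,\dot\Sigma)=\tr(\dot K^\top H^\gamma_{uu}\dot KS_{\pi_*})+\frac{\tau}{4(1-\gamma)}\tr\big((\Sigma_*^{-1}\dot\Sigma)^2\big).
\]
\end{lemma}

\paragraph{Learning protocol.}
Before episode $k$, a \emph{learner} chooses a policy $\pi_k$ from its past observations and private randomness. It runs $\pi_k$ from a fresh copy of $x_0$ for an independent number $\ell$ of steps, where $\mathbb P(\ell>t)=\gamma^t$. The expected total cost of the episode is then exactly $f(\pi_k)$. The learner observes $z_0,\dots,z_{\ell-1}$, $x_\ell$ and the total cost. It knows $\gamma$ and $\tau$, but it need not know $Q$, $R$ or the laws of $M$ and $x_0$. Its regret is
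\[
\Reg_T=\sum_{k\le T}\min\{1,\,f(\pi_k)-f_*\}.
\]
The cap is needed because we allow inadmissible initial policies. It affects only finitely many terms in our upper bound, and it makes our lower bound stronger.

\section{Global Convergence of Annealed Regularized Policy Gradient}\label{sec:rpg}
A \emph{critic} is a pair $(L',\G')$, with $L'\in\Sy^m$ and $\G':\Sy^m\to\Sy^d$ linear. One RPG step at discount $\beta$ first solves the linear equations
\begin{equation}\label{eq:eval}
P=F_K^\top HF_K,\qquad H=L'+\beta\G'^*(P),
\end{equation}
and then updates
\begin{equation}\label{eq:rpg}
K\leftarrow K-\frac{H_{uu}K-H_{ux}}{\tr H_{uu}},\qquad
\Sigma\leftarrow\Sigma-\frac{\Sigma\,(H_{uu}-\frac\tau2\Sigma^{-1})\,\Sigma}{\frac\tau2+\tr(H_{uu}\Sigma)} .
\end{equation}
These are the updates of \cite{Guo,DLZ}, with step sizes read from the critic. \emph{Annealed RPG} with parameter $N$ starts at a policy $\pin$ and takes $2N$ steps. Step $i$ uses the discount $\beta_i=\gamma\min\{1,i/N\}$.

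The best that data can provide is $\bar L=\Pi L$ and $\bar\G=\G\Pi$. In this section we fix $L'=\bar L$, and we write $\Phi(\pi;\beta,\G')$ for the result of one step.

\begin{lemma}[Local contraction]\label{lem:contr}
For each $\beta\in[0,\gamma]$, the map $\Phi$ is smooth near $(\pi^\beta;\beta,\bar\G)$. At that point $\Phi=\pi^\beta$, and $D_\pi\Phi$ has operator norm less than one.
\end{lemma}

\begin{lemma}[Zero discount]\label{lem:zero}
The map $\Phi(\cdot\,;0,\G')$ does not depend on $\G'$. It maps policies to policies, and its iterates converge to $\pi^0$ from every policy.
\end{lemma}

\begin{theorem}[Global convergence of annealed RPG]\label{thm:rpg}
Let $\pin$ be any policy, and let $r>0$ be small enough. There are $\delta>0$, $\rho<1$, $N_0$ and a smooth map $\G'\mapsto\pi(\G')$ on $\{|\G'-\bar\G|\le\delta\}$, with $\pi(\bar\G)=\pi_*$, such that the following holds for every such $\G'$ and every $N\ge N_0$. Annealed RPG is well defined, and its output lies within $r$ of $\pi_*$ and within $2r\rho^N$ of $\pi(\G')$. The policy $\pi(\G')$ is the only fixed point of $\Phi(\cdot\,;\gamma,\G')$ within $r$ of $\pi_*$.
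\end{theorem}

\begin{proof}
Let $B^\beta$ be the closed ball of radius $r$ around $\pi^\beta$. The curve $\beta\mapsto\pi^\beta$ is continuous. By Lemma \ref{lem:contr} and compactness, for small $r$ and $\delta$ there is $\rho<1$ such that each $\Phi(\cdot\,;\beta,\G')$ is $\rho$-Lipschitz on $B^\beta$. Decrease $\delta$ so that $|\Phi(\pi^\beta;\beta,\G')-\pi^\beta|\le(1-\rho)r/2$ for all $\beta$. Then $\Phi(\cdot\,;\beta,\G')$ maps $B^\beta$ into the concentric ball of radius $(1+\rho)r/2$. For large $N$ we also have $|\pi^{\beta_{i+1}}-\pi^{\beta_i}|\le(1-\rho)r/2$ for all $i$. Hence step $i$ maps $B^{\beta_i}$ into $B^{\beta_{i+1}}$.

By Lemma \ref{lem:zero}, some number $i_0$ of steps at discount zero takes $\pin$ to within $r/2$ of $\pi^0$. As $N\to\infty$, the discounts $\beta_1,\dots,\beta_{i_0+1}$ tend to zero. By continuity, for large $N$ the annealed iterate after $i_0$ steps lies in $B^{\beta_{i_0+1}}$, uniformly in $\G'$. By induction it lies in $B^\gamma$ after $N$ steps.

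The last $N$ steps apply a single $\rho$-contraction of $B^\gamma$ into its interior. Let $\pi(\G')$ be its fixed point. This point is smooth in $\G'$ by the implicit function theorem, and $\pi(\bar\G)=\pi_*$ by Lemma \ref{lem:contr}.
\end{proof}

\section{Global Convergence of On-Policy Sample Based RPG}\label{sec:sample}
Under multiplicative noise, a rollout cost can have infinite variance even when the policy is admissible. We avoid this by normalizing each transition:
\[
s=z_t/|z_t|,\qquad \varphi=ss^\top,\qquad y=x_{t+1}/|z_t|=M_ts .
\]
Here $z_t\neq0$ almost surely. Below, $\sum^{(k)}$ denotes a sum over all transitions in the first $k$ episodes, and $n_k$ is their number. Let $\Lambda_k=\sum^{(k)}\varphi\otimes\varphi$, an operator on $\Sy^m$. Let $\Pi_k$ be the orthogonal projection onto its range, and let $\lambda_k$ be its smallest nonzero eigenvalue.

The critic has two forms. For the \emph{plain} critic put $M^\circ=0$, and for the \emph{centred} critic put $M^\circ=\E M$. In both cases
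\[
\G(Z)=M^\circ ZM^{\circ\top}+\V(Z),\qquad \V(Z):=\E[(M-M^\circ)Z(M-M^\circ)^\top].
\]
The learner fixes a linear space $\mathfrak V$ of maps $\Sy^m\to\Sy^d$ that contains $\V$. The space of all maps is always allowed. It also fixes $\omega\ge1$. For $V\in\Sy^d$, let $w(V)$ be the inverse of the matrix obtained by clipping the eigenvalues of $V$ to $[1/\omega,\omega]$. A transition in episode $k$ receives the weight $W=w(\hat\V_{k-1}(\varphi))$, which is never changed afterwards. After episode $k$ the critic is computed in three steps.
\begin{enumerate}
\item The plain critic sets $\hat M_k=0$. The centred critic takes $\hat M_k$ to be the minimizer of least norm of $\sum^{(k)}|W^{1/2}(y-M's)|^2$ over all matrices $M'$.
\item Put $\hat e=y-\hat M_ks$. Minimize $\sum^{(k)}|W^{1/2}(\hat e\hat e^\top-\V'(\varphi))W^{1/2}|^2$ over $\V'\in\mathfrak V$, and set $\hat\V_k=\V'\Pi_k$. This does not depend on the choice of minimizer. Set $\hat\G_k(Z)=\hat M_k(\Pi_kZ)\hat M_k^\top+\hat\V_k(Z)$.
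\item Let $Z_i=\sum_tz_tz_t^\top$, summed over episode $i$. After subtracting its own entropy terms from the total cost, the learner knows $\langle L,Z_i\rangle$. Let $\hat L_k$ be the matrix of least norm with $\langle\hat L_k,Z_i\rangle=\langle L,Z_i\rangle$ for all $i\le k$.
\end{enumerate}
With the plain critic, $\omega=1$ and no restriction on $\mathfrak V$, the matrix $\hat\G_k^*(P)$ is the regression of $y^\top Py$ on $\varphi$. Then \eqref{eq:eval} is a least-squares temporal-difference evaluation of $K$.

\begin{algorithm}[h]
\caption{On-policy SB-RPG}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} any policy $\pin$, the form of the critic, $\mathfrak V$ and $\omega$. Set $\pi_1=\pin$ and $\hat\V_0=0$.
\For{$k=1,2,\dots$}
\State Run one episode with $\pi_k$, and compute $\hat L_k$, $\hat\G_k$ and $\lambda_k$.
\State Set $\pi_{k+1}=\pin$.
\If{$\lambda_k\ge k^{3/4}$}
\State Run annealed RPG from $\pin$ with critic $(\hat L_k,\hat\G_k)$ and $N=\lceil\sqrt k\rceil$.
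\State If every step is defined and yields a policy, let $\pi_{k+1}$ be the output.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm needs neither the accuracy, nor the confidence level, nor the horizon. The four lemmas below hold for the critic under \emph{any} rule for choosing the policies. Let $\F_{k-1}$ contain everything that precedes episode $k$, including the choice of $\pi_k$.

For a policy $\pi$, define a measure on the unit sphere by $\nu_\pi(\cdot)=\sum_t\gamma^t\mathbb P_\pi(z_t/|z_t|\in\cdot)$. Its mass is $1/(1-\gamma)$, whether or not $\pi$ is admissible. Put $\Lambda(\pi)=\int\varphi\otimes\varphi\,d\nu_\pi$.

\begin{lemma}[Excitation]\label{lem:exc}
(a) The map $\pi\mapsto\nu_\pi$ is continuous in total variation, and $\Lambda(\pi)$ has range $\Z$.

(b) There is a constant $c$ such that, with probability at least $1-\kappa$, we have $\Pi_k=\Pi$ and $\hat L_k=\bar L$ for all $k\ge c\log(e/\kappa)$.
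\end{lemma}

Let $\zeta_k=\sum_t(1+|M_t|^2)$, summed over episode $k$. These variables are i.i.d., with $\zeta_k\ge1$ and $\E\zeta_1^2<\infty$. Call $k$ \emph{typical} if $\sum_{i\le k}\zeta_i^2\le2k\E\zeta_1^2$. Let $k_\zeta(\kappa)$ be the least integer such that all $k\ge k_\zeta(\kappa)$ are typical with probability at least $1-\kappa$. It is finite by the strong law. Put
\[
b_k=\log(e/\kappa)+\log\log(k+2).
\]

\begin{lemma}[Martingale bounds]\label{lem:mart}
Let $\xi_k$ be adapted random vectors with $|\xi_k|\lesssim\zeta_k$, and let $Y_k=\sum_{i\le k}(\xi_i-\E[\xi_i|\F_{i-1}])$.

(a) With probability at least $1-\kappa$, we have $|Y_k|\lesssim\sqrt{kb_k}$ for all typical $k$. In particular $|Y_k|^2=O(k\log\log k)$ almost surely.

(b) Suppose that $\operatorname{Cov}(\xi_k|\F_{k-1})$ converges almost surely to a constant matrix $\mathcal B$. Then $Y_k/\sqrt k\Rightarrow\mathcal N(0,\mathcal B)$. For each quadratic form $\mathcal A$, almost surely,
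\[
\frac1{\log T}\sum_{k\le T}\frac{\mathcal A(Y_k)}{k^2}\to\tr(\mathcal A\mathcal B).
\]

(c) If $\E e^{c|M|^2}<\infty$ for some $c>0$, then $k_\zeta(\kappa)\lesssim\log^8(e/\kappa)$.
\end{lemma}

Let $\Pi'$ be the orthogonal projection of $\R^m$ onto $\X\times\R^n$. The identifiable parameter is $\theta=(M^\circ\Pi',\V\Pi)$, and its estimate is $\hat\theta_k=(\hat M_k,\hat\V_k)$. When $\Pi_k=\Pi$, both lie in the space $\mathfrak E$ of pairs $h=(h_1,h_2)$ such that $h_1=h_1\Pi'$, $h_2\in\mathfrak V\Pi$, and $h_1=0$ if the critic is plain. For one transition, put $e=y-M^\circ s$, and define a linear and a quadratic form on $\mathfrak E$:
\begin{align*}
g(h)&=(h_1s)^\top We+\tfrac12\tr\big(Wh_2(\varphi)W(ee^\top-\V(\varphi))\big),\\
\iota(h)&=(h_1s)^\top Wh_1s+\tfrac12\tr\big((Wh_2(\varphi))^2\big).
\end{align*}
Let $G_k=\sum^{(k)}g$ and $\I_k=\sum^{(k)}\iota$. Let $G_k'=\sum^{(k)}e\otimes s\otimes\varphi\otimes W\otimes W$ for the centred critic, and $G'_k=0$ for the plain one. Each $M_t$ is independent of $\ell$ and of the past. Hence $G_k$ and $G_k'$ are martingales with increments $\lesssim\zeta_k$. Put $B_k=|G_k|+|G_k'|$.

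\begin{lemma}[Critic error]\label{lem:err}
If $\Pi_k=\Pi$, then the eigenvalues of $\I_k$ are $\gtrsim\lambda_k$, and
\[
\big|\I_k(\hat\theta_k-\theta)-G_k\big|\lesssim\frac{n_kB_k^2}{\lambda_k^2},\qquad
|\hat\theta_k-\theta|\lesssim\frac{B_k}{\lambda_k}+\frac{n_kB_k^2}{\lambda_k^3}.
\]
In the first bound, $\I_k$ acts as a matrix.
\end{lemma}

Using the limiting weight $W=w(\V(\varphi))$, define
\[
\I=\int\iota\,d\nu_{\pi_*},\qquad \mathcal B=\int\E[g\otimes g\,|\,s]\,d\nu_{\pi_*},\qquad \Gamma=\I^{-1}\mathcal B\I^{-1},
\]
and let $\mathsf Z\sim\mathcal N(0,\Gamma)$. The proof of the next lemma shows that $\I\succ0$.

\begin{lemma}[Asymptotics of the critic]\label{lem:asy}
(a) If almost surely the $\pi_k$ eventually lie in a fixed compact set of policies, then $|\hat\theta_k-\theta|^2=O(k^{-1}\log\log k)$ almost surely.

(b) If $\pi_k\to\pi_*$ almost surely, then $\sqrt k(\hat\theta_k-\theta)\Rightarrow\mathsf Z$. For each quadratic form $\mathcal A$, almost surely,
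\[
\frac1{\log T}\sum_{k\le T}\mathcal A(\hat\theta_k-\theta)\to\E\mathcal A(\mathsf Z).
\]
\end{lemma}

When $\Pi_k=\Pi$, the map $\hat\G_k$ is a fixed polynomial function of $\hat\theta_k$, and this function takes the value $\bar\G$ at $\theta$. Let $J$ be the derivative at $\theta$ of its composition with the map $\pi(\cdot)$ of Theorem \ref{thm:rpg}. We obtain $J$ by differentiating \eqref{eq:eval} and the fixed point equations $H_{uu}K=H_{ux}$ and $\Sigma=\frac\tau2H_{uu}^{-1}$. With $F=F_{K_*}$, $H=H^\gamma$ and $\bar P=F^\top(\Pi H)F$, the result is $Jh=(\dot K,\dot\Sigma)$, where
\begin{equation}\label{eq:J}
\begin{aligned}
\dot\G(Z)&=h_1(\Pi Z)M^{\circ\top}+M^\circ(\Pi Z)h_1^\top+h_2(Z),\\
\dot H&=\gamma\dot\G^*(\bar P)+\gamma\bar\G^*(\dot P),\qquad \dot P=F^\top\dot HF,\\
\dot K&=H_{uu}^{-1}(\dot H_{ux}-\dot H_{uu}K_*),\qquad
\dot\Sigma=-\tfrac\tau2H_{uu}^{-1}\dot H_{uu}H_{uu}^{-1}.
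\end{aligned}
\end{equation}
Our constant is
\[
c_*=\E\,\Hs(J\mathsf Z)=\tr(J^\top\Hs J\,\Gamma).
\]

\begin{theorem}[Global convergence of on-policy SB-RPG]\label{thm:main}
Let Assumption \ref{ass} hold, let $\tau>0$, and let $\pin$ be any policy, admissible or not. With either critic, Algorithm \ref{alg} has the following properties.

(i) For every $\kappa\in(0,1)$ there is $k_0\lesssim k_\zeta(\kappa/5)+\log^4(e/\kappa)$ such that, with probability at least $1-\kappa$,
\[
f(\pi_k)-f_*\lesssim\frac{\log(e/\kappa)+\log\log(k+2)}{k}\qquad\text{for all }k\ge k_0 .
\]

(ii) $k\,(f(\pi_k)-f_*)$ converges in distribution to $\Hs(J\mathsf Z)$.

(iii) $\Reg_T/\log T\to c_*$ almost surely.
\end{theorem}

\begin{proof}
(i) Take $r$ so small that Theorem \ref{thm:rpg} applies and the expansion in Lemma \ref{lem:gap} holds on the closed ball $B_*$ of radius $r$ around $\pi_*$. The set $\mathcal K=B_*\cup\{\pin\}$ is compact. By Lemma \ref{lem:exc}(a), there is $\lambda^\circ>0$ with $\Lambda(\pi)\succeq\lambda^\circ\Pi$ on $\mathcal K$.

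Apply Lemma \ref{lem:exc}(b), the definition of $k_\zeta$, and Lemma \ref{lem:mart}(a) three times, each at level $\kappa/5$. This gives $k_1\lesssim k_\zeta(\kappa/5)+\log(e/\kappa)$ and an event of probability at least $1-\kappa$ on which, for all $k\ge k_1$,
\[
\Pi_k=\Pi,\quad\hat L_k=\bar L,\quad n_k\lesssim k,\quad
B_k+\Big|\Lambda_k-\sum_{i\le k}\Lambda(\pi_i)\Big|\lesssim\sqrt{kb_k}.
\]
We work on this event.

First we show that the policies stay in $\mathcal K$. If $k\ge k_1$ and $\lambda_k\ge k^{3/4}$, Lemma \ref{lem:err} gives $|\hat\theta_k-\theta|\lesssim k^{-1/4}b_k$. Hence there is $k_2\ge k_1$, with $k_2\lesssim k_1+\log^4(e/\kappa)$, such that for $k\ge k_2$ passing the test implies $|\hat\G_k-\bar\G|\le\delta$ and $\lceil\sqrt k\rceil\ge N_0$. Theorem \ref{thm:rpg} then gives $\pi_{k+1}\in B_*$. If the test fails, then $\pi_{k+1}=\pin$. In both cases $\pi_{k+1}\in\mathcal K$.

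Next we show that the test eventually always passes. For $k\ge2k_2$, the previous step gives
\[
\lambda_k\ge\lambda^\circ k/2-O(\sqrt{kb_k}).
\]
So $\lambda_k\ge\lambda^\circ k/4\ge k^{3/4}$ once $k$ exceeds a constant multiple of $k_2$. For such $k$, Lemma \ref{lem:err} gives $|\hat\theta_k-\theta|\lesssim\sqrt{b_k/k}$, and Theorem \ref{thm:rpg} gives
\begin{equation}\label{eq:lin}
\pi_{k+1}-\pi_*=J(\hat\theta_k-\theta)+O\big(|\hat\theta_k-\theta|^2+\rho^{\sqrt k}\big).
\end{equation}
Lemma \ref{lem:gap} now proves (i).

(ii) and (iii). Since $\kappa$ is arbitrary, almost surely $\pi_k\to\pi_*$ and \eqref{eq:lin} holds for all large $k$. By Lemma \ref{lem:gap} and Lemma \ref{lem:asy}(a), almost surely,
\[
f(\pi_{k+1})-f_*=\Hs\big(J(\hat\theta_k-\theta)\big)+O\big((k^{-1}\log\log k)^{3/2}\big).
\]
The remainder is summable and is $o(1/k)$. Both claims follow from Lemma \ref{lem:asy}(b).
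\end{proof}

By (i), after $k_0+\widetilde O(\epsilon^{-1}\log(e/\kappa))$ episodes every policy that is run is $\epsilon$-optimal. The term $k_0$ does not depend on $\epsilon$, and it is polylogarithmic in $1/\kappa$ for sub-Gaussian noise. By (iii), the regret over that many episodes is $(c_*+o(1))\log(1/\epsilon)$.

Suppose that $\pin$ is admissible, as in \cite{DLZ}, and that updates are postponed until episode $k_2$. The same proof then shows that, with probability at least $1-\kappa$, every policy ever run is admissible. On that event (iii) holds without the cap in $\Reg_T$.

\section{Optimality of the Regret Constant}\label{sec:lower}
A \emph{Gaussian family} is an open set $\Theta\subset\R^{d\times m}\times\mathfrak V$ with two properties. Each $\theta=(M^\circ,\V)\in\Theta$ consists of the mean and the covariance map of a Gaussian matrix $M$ satisfying Assumption \ref{ass}. Also, $\V(ss^\top)\succ0$ for every unit vector $s$. One example is the set of all such systems for which the entries of $M$ have a nonsingular covariance. Another is \eqref{eq:scalar} with independent standard Gaussian noises, $C\ne0$ and $D$ invertible, parametrized by $(A,B,C^2,DD^\top)$. The costs and the law of $x_0$ are fixed, and the learner may know them.

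Use the centred critic, and take $\omega$ so large that the eigenvalues of all the matrices $\V(ss^\top)$ lie in $[1/\omega,\omega]$. Then $g$ is the score of the law $\mathcal N(M^\circ s,\V(\varphi))$ of $y$, and $\iota$ is its Fisher information. Hence $\mathcal B=\I$, and the constant in Theorem \ref{thm:main} becomes
\begin{equation}\label{eq:cstar}
c_*(\theta)=\tr(J^\top\Hs J\,\I^{-1}).
\end{equation}

\begin{lemma}[Gaussian families]\label{lem:gauss}
In a Gaussian family the following hold.

(a) We have $\Z=\Sy^m$. The optimal policy $\pi(\theta)$ is smooth in $\theta$, with derivative $J$, and $c_*(\theta)>0$.

(b) For all policies $\pi$, $\min\{1,f(\pi)-f_*\}\gtrsim\min\{1,|\pi-\pi_*|^2\}$.

(c) Let $\theta$ and $\theta'$ lie in a fixed closed ball contained in $\Theta$. Run one episode under $\theta$ with any policy $\pi$. The log-likelihood ratio of $\theta$ against $\theta'$ has second moment $O(|\theta'-\theta|^2)$ and mean $\frac12\I_\pi(\theta'-\theta)+O(|\theta'-\theta|^3)$, uniformly in $\pi$. Here $\I_\pi=\int\iota\,d\nu_\pi$ is bounded and continuous in $\pi$.
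\end{lemma}

\begin{theorem}[Almost sure lower bound]\label{thm:lower}
Fix a Gaussian family and any learner. For Lebesgue-almost every $\theta\in\Theta$,
\[
\liminf_{T\to\infty}\frac{\Reg_T}{\log T}\ge c_*(\theta)\qquad\mathbb P_\theta\text{-almost surely}.
\]
\end{theorem}

Thus Algorithm \ref{alg} is optimal, including the constant. The exceptional set cannot be removed, because a learner that always plays $\pi(\theta_0)$ has no regret at $\theta_0$.

The proof compares the learner with an observer who uses our critic. If the learner's deviations from the observer's policy reduced the regret, they would also improve the prediction of the data. Rissanen's argument rules out such an improvement.

\begin{proof}
It suffices to treat almost every $\theta$ in the interior of a closed ball $\mathbb B\subset\Theta$. Let $p=\dim\Theta$, and choose $\omega$ large enough for all of $\mathbb B$. Choose $r>0$ so that the closed $r$-neighbourhood of $\pi(\mathbb B)$ is a compact set of policies.

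\emph{Step 1: the observer.} The observer is invisible to the learner and keeps its own centred critic. Let $\tilde\theta_k$ be the projection onto $\mathbb B$ of its estimate before round $k$, with $\tilde\theta_1\in\mathbb B$ arbitrary. Call $k$ \emph{close} if $|\pi_k-\pi(\tilde\theta_k)|\le rk^{-1/4}$. In a close round, the observer uses the learner's episode as its own. In any other round, it runs a separate episode with the policy $\pi(\tilde\theta_k)$. Put
\[
\Delta_k=\tilde\theta_k-\theta,\qquad a_k=(\pi_k-\pi(\tilde\theta_k))\,\mathbf 1\{k\text{ is close}\}.
\]
The observer's episodes use policies from a compact set, so $\Delta_k\to0$ by Lemma \ref{lem:asy}(a). These policies therefore converge to $\pi_*$. Lemma \ref{lem:asy} now gives, almost surely,
\begin{equation}\label{eq:obs}
|\Delta_k|^2=O\Big(\frac{\log\log k}k\Big),\qquad
\sum_{k\le T}\I(\Delta_k)\sim p\log T,\qquad
\sum_{k\le T}\Hs(J\Delta_k)\sim c_*\log T .
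\end{equation}

\emph{Step 2: a bound on prediction.} Fix a matrix $\Xi$ that maps policy increments to parameter increments. Let $\theta_k'$ be the projection of $\tilde\theta_k+\Xi a_k$ onto $\mathbb B$. Let $\mathbb Q$ be the law of all observations of the learner and the observer when the transitions in round $k$ are drawn with parameter $\theta'_k$. This law does not depend on $\theta$. Let $\mathcal L_T=\log(d\mathbb P_\theta/d\mathbb Q)$ on the first $T$ rounds.

For $\eta>0$, put $E_T(\theta)=\{|\tilde\theta_T-\theta|\le T^{\eta-1/2}\}$ and $p_\eta=p/2-(p+1)\eta$. A change of measure and Fubini's theorem give
\[
\int_{\mathbb B}\mathbb P_\theta\big(E_T(\theta)\cap\{\mathcal L_T\le p_\eta\log T\}\big)\,d\theta
\le T^{p_\eta}\int_{\mathbb B}\mathbb Q(E_T(\theta))\,d\theta
\lesssim T^{p_\eta+p(\eta-1/2)}=T^{-\eta}.
\]
This is summable over $T=2^j$. By \eqref{eq:obs}, $E_T(\theta)$ holds for all large $T$. Apply the Borel--Cantelli lemma for each rational $\eta$ and each $\Xi$ with rational entries. For almost every $\theta$, almost surely and for all such $\Xi$, we get
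\begin{equation}\label{eq:riss}
\liminf_{j\to\infty}\ \mathcal L_{2^j}/\log 2^j\ge p/2 .
\end{equation}

\emph{Step 3: deviations cannot help.} Fix such a $\theta$ and a path on which the almost sure statements hold. We may assume that the lower limit in the theorem is finite. Since $\Reg_T$ is nondecreasing, this limit is attained along a sequence of powers of two. From now on $T$ runs through that sequence, and sums are over $k\le T$.

By Lemma \ref{lem:gauss}(b) and \eqref{eq:obs}, a large round $k$ that is not close adds $\gtrsim k^{-1/2}$ to the regret, while $|\Delta_k|^2=o(k^{-1/2})$. In a large close round, $|a_k|^2\lesssim\min\{1,f(\pi_k)-f_*\}+|\Delta_k|^2$. Therefore
\begin{equation}\label{eq:small}
\sum_{k\text{ not close}}|\Delta_k|^2=o(\log T),\qquad \sum|a_k|^2=O(\log T).
\end{equation}

For large $k$ we have $\theta'_k-\theta=\Delta_k+\Xi a_k$. By Lemma \ref{lem:gauss}(c), the $k$th increment of $\mathcal L$ has conditional mean $(\frac12+o(1))\I(\Delta_k+\Xi a_k)$ if $k$ is close, and $O(|\Delta_k|^2)$ otherwise. Its conditional variance is $O(|\Delta_k|^2+|a_k|^2)$. The martingale strong law, stated in Appendix \ref{app:sample}, and \eqref{eq:small} give
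\[
\mathcal L_T=\tfrac12\sum\I(\Delta_k+\Xi a_k)+o(\log T).
\]
Comparing this with \eqref{eq:obs} and \eqref{eq:riss}, we find
\[
\liminf_T\frac{2\sum\I(\Delta_k,\Xi a_k)+\sum\I(\Xi a_k)}{\log T}\ge0 .
\]
Both $\sum|\Delta_k|^2$ and $\sum|a_k|^2$ are $O(\log T)$, so this inequality extends from rational $\Xi$ to all $\Xi$. Take $\Xi=\eta\,\I^{-1}J^\top\Hs$, divide by $\eta$, and let $\eta\downarrow0$. This yields
\begin{equation}\label{eq:cross}
\liminf_T\frac1{\log T}\sum\Hs(J\Delta_k,a_k)\ge0 .
\end{equation}

\emph{Step 4: conclusion.} In close rounds, $\pi_k-\pi_*=a_k+J\Delta_k+O(|\Delta_k|^2)\to0$. By Lemma \ref{lem:gap}, such a round adds $\Hs(a_k+J\Delta_k)+o(|a_k|^2+|\Delta_k|^2)$ to the regret. Together with \eqref{eq:small}, this gives
\[
\Reg_T\ge\sum\Hs(a_k+J\Delta_k)-o(\log T)
\ge\sum\Hs(J\Delta_k)+2\sum\Hs(J\Delta_k,a_k)-o(\log T).
\]
By \eqref{eq:obs} and \eqref{eq:cross}, the right side is at least $(c_*-o(1))\log T$.
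\end{proof}

\section{The Scalar Model at Low Temperature}\label{sec:temp}
We return to the Gaussian family given by \eqref{eq:scalar}, and study the constant \eqref{eq:cstar} as a function of $\tau\in(0,1]$. In this section implied constants do not depend on $\tau$. Neither do $P=P^\gamma$, $H=H^\gamma$ and $K_*$. The optimal closed-loop multiplier is
\[
a\sim\mathcal N\big(\bar a,\ C^2+|D^\top K_*|^2\big),\qquad\bar a=A-BK_* .
\]
The function $\alpha\mapsto\E|a|^{-\alpha}$ is convex and continuous on $[0,1)$. It equals $1$ at $0$ and tends to infinity at $1$. Hence there is a unique $\alpha\in(0,1)$ with
\[
\gamma\,\E|a|^{-\alpha}=1 .
\]

Under $\pi_*$ we have $u_t=-K_*x_t+\sqrt\tau\,\xi_t$, with independent $\xi_t\sim\mathcal N(0,\frac12H_{uu}^{-1})$. The rescaled state $X_t=x_t/\sqrt\tau$ is a Markov chain whose kernel does not depend on $\tau$. Given $(X_t,\xi_t)$, the next state is Gaussian with mean $\bar aX_t+B\xi_t$ and variance
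\[
v_t=C^2X_t^2+|D^\top(\xi_t-K_*X_t)|^2\asymp X_t^2+|\xi_t|^2 .
\]

\begin{lemma}[Visits near the origin]\label{lem:visit}
There is $r_0\ge1$ such that, with $t_0=\inf\{t:|X_t|<r_0\}$, every starting point $X$ satisfies
\[
\sum_t\gamma^t\,\E_X\min\{1,X_t^{-2}\}\ \lesssim\ \min\{1,|X|^{-\alpha}\}\ \lesssim\ \E_X\gamma^{t_0}.
\]
\end{lemma}

\begin{theorem}[Cost of learning at low temperature]\label{thm:temp}
Suppose that $A\ne0$ and $\E x_0^2>0$. Then, for $\tau\in(0,1]$,
\[
c_*\asymp\frac1{q(\tau)},\qquad q(\tau):=\E\min\big\{1,(\sqrt\tau/|x_0|)^\alpha\big\}.
\]
In particular $c_*\asymp\tau^{-\alpha/2}$ whenever $\E|x_0|^{-\alpha}<\infty$. This covers every nonzero deterministic initial state and every nondegenerate Gaussian one.
\end{theorem}

\begin{proof}
In \eqref{eq:J}, $\dot K$ and $\dot H$ do not depend on $\tau$, and
\[
\Hs(Jh)=S_{\pi_*}\dot K^\top H_{uu}\dot K+\frac\tau{4(1-\gamma)}\tr\big((H_{uu}^{-1}\dot H_{uu})^2\big).
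\]
Also $S_{\pi_*}\asymp1$, since it is affine in $\tau$ and at least $\E x_0^2$.

\emph{Upper bound.} The form $\iota$ depends only on the direction of $(X_t,\xi_t-K_*X_t)$. Its integral over the unit ball in the variables $(X_t,\xi_t)$ is positive definite. Given $t_0$ and $X_{t_0}$, the pair $(X_{t_0+1},\xi_{t_0+1})$ has a density that is uniformly bounded below on that ball. To see this, restrict to the event $1\le|\xi_{t_0}|\le2$. Hence the eigenvalues of $\I$ are $\gtrsim\E\gamma^{t_0}$, which is $\gtrsim q(\tau)$ by Lemma \ref{lem:visit}. Since $\Hs(Jh)\lesssim|h|^2$, we get $c_*\lesssim1/q(\tau)$.

\emph{Lower bound.} By \eqref{eq:cstar}, $c_*\ge\Hs(Jh)/\I(h)$ for every $h\neq0$. Let $\mathbf e$ be a unit vector in $\R^n$, and take $h_1z=\mathbf e^\top(u+K_*x)$ and $h_2=0$. By Lemma \ref{lem:visit},
\[
\I(h)=\sum_t\gamma^t\,\E\frac{(\mathbf e^\top\xi_t)^2}{v_t}\lesssim\sum_t\gamma^t\,\E\min\{1,X_t^{-2}\}\lesssim q(\tau).
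\]
Since $h_1F_{K_*}=0$, equation \eqref{eq:J} gives $\dot P=0$ and $\dot K=\gamma P\bar aH_{uu}^{-1}\mathbf e$. Moreover $\bar a=A(1-\gamma PBH_{uu}^{-1}B^\top)$. This is nonzero, because $A\ne0$ and $H_{uu}\succ\gamma PB^\top B$. Thus $\Hs(Jh)\gtrsim1$, and $c_*\gtrsim1/q(\tau)$.
\end{proof}

The proof explains the exponent. When $|x_t|$ is of order $\sqrt\tau$, the system noise is as small as the exploration, and one step carries information of order one. An episode reaches that scale with probability of order $\tau^{\alpha/2}$.

\appendix
\section{Proofs in Section \ref{sec:form}}
\subsection{Proof of Lemma \ref{lem:ric}}
For $P\succeq0$, the Schur complement in the lemma is the minimum of $F_K^\top(L+\beta\G^*(P))F_K$ over $K$, in the order of symmetric matrices. It is therefore monotone in $P$ and in $\beta$. For the gain $K$ of Assumption \ref{ass}, the equation $P^\circ=F_K^\top(L+\gamma\G^*(P^\circ))F_K$ has a solution $P^\circ\succeq0$, given by a Neumann series. The Riccati iterates started at $0$ increase and are bounded by $P^\circ$, so they converge to a solution.

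Let $P\succeq0$ be any solution, let $K$ be its minimizing gain, and put $\mathcal T=\beta F_K^\top\G^*(\cdot)F_K$. Then $P\succeq Q+\mathcal TP$. Thus $P\succ0$ and $\mathcal TP\preceq(1-c)P$ for some $c>0$. Since $\mathcal T$ preserves order, it has spectral radius less than one, and so does its adjoint. If $P'\succeq0$ is another solution, then $P'-P\preceq\mathcal T(P'-P)$. Iterating gives $P'\preceq P$, and by symmetry $P'=P$.

The bound $P^\circ$ is locally uniform in $\G$. Boundedness and uniqueness give continuity. \qed

\subsection{Proof of Lemma \ref{lem:reach}}
Condition on $x_0$ and on all the $M_i$. Then $z_t$ is an affine function of $(u_0,\dots,u_t)$, and these actions have a positive density under every policy. So all policies have the same null events on finite horizons, and hence the same spaces.

Given $x_t$, the action $u_t$ has a density. Therefore $z_t^\top Uz_t=0$ almost surely for all $t$ if and only if $U_{uu}=0$, $U_{ux}\Pi_\X=0$ and $U_{xx}\perp\Sp$. This describes $\Z^\perp$ and gives the block form of $\Pi$. For such $U$ we have $x_t^\top F_K^\top UF_Kx_t=0$ almost surely, so $F_K\Sp F_K^\top\subset\Z$. If $P\perp\Sp$, then $z_t^\top\G^*(P)z_t=\E[x_{t+1}^\top Px_{t+1}|z_t]=0$. So $\G^*(\Sp^\perp)\subset\Z^\perp$, which is equivalent to $\G(\Z)\subset\Sp$. \qed

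\subsection{Proof of Lemma \ref{lem:gap}}
The expected entropy term at each step is $-\frac\tau2\log\det(2\pi e\Sigma)$. Since $Q\succ0$, a policy is admissible exactly when $S_\pi$ is finite. Write $P=P^\gamma$ and $H=H^\gamma$. Completing the square, and using $x_t\in\X$, gives
\[
\E\big[z_t^\top Lz_t+\gamma x_{t+1}^\top Px_{t+1}-x_t^\top Px_t\,\big|\,x_t\big]
=|H_{uu}^{1/2}(K-K_*)x_t|^2+\tr(H_{uu}\Sigma).
\]
Multiply by $\gamma^t$, take expectations and sum. For an admissible policy $\gamma^t\E|x_t|^2\to0$, so
\[
f(\pi)=\E[x_0^\top Px_0]+\tr\big((K-K_*)^\top H_{uu}(K-K_*)S_\pi\big)+\frac{\tr(H_{uu}\Sigma)-\frac\tau2\log\det(2\pi e\Sigma)}{1-\gamma}.
\]

By Lemma \ref{lem:reach}, the map $\mathcal T_K:X\mapsto\gamma\G(F_KXF_K^\top)$ preserves $\Sp$. On $\Sp$ we have $\mathcal T_{K_*}=\mathcal T_{K^\gamma}$. So for $K$ near $K_*$, the restriction of $\mathcal T_K$ to $\Sp$ has spectral radius less than one. For these $K$,
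\[
S_\pi=(I-\mathcal T_K|_\Sp)^{-1}\Big(\E[x_0x_0^\top]+\frac\gamma{1-\gamma}\G(\operatorname{diag}(0,\Sigma))\Big)
\]
is finite and smooth in $\pi$. In particular $\pi_*$ is admissible. Subtracting $f(\pi_*)$ gives \eqref{eq:gap}, and Taylor's formula gives the expansion. \qed

\section{Proofs in Section \ref{sec:rpg}}
\subsection{Proof of Lemma \ref{lem:contr}}
Let $K=K^\beta\Pi_\X$ and $F=F_K$. The map $X\mapsto\beta\bar\G(FXF^\top)$ has range in $\Sp$, and on $\Sp$ it agrees with the map in Lemma \ref{lem:ric}. So its spectral radius is less than one. Thus \eqref{eq:eval} has a unique solution near the given point, and this solution is smooth.

Put $P=F^\top(\Pi H^\beta)F$. For $X\in\Sp$ we have $FXF^\top\in\Z$, so
\[
\langle P,X\rangle=\langle H^\beta,FXF^\top\rangle=\langle P^\beta,X\rangle .
\]
Hence $P-P^\beta\perp\Sp$, and $\bar\G^*(P)=\Pi\G^*(P^\beta)$. It follows that $(P,\Pi H^\beta)$ solves \eqref{eq:eval}. By the block form of $\Pi$, the matrix $H=\Pi H^\beta$ has $H_{uu}=H^\beta_{uu}\succ0$ and $H_{uu}K=H_{ux}$. Both increments in \eqref{eq:rpg} therefore vanish at $\pi^\beta$.

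Because $H_{uu}K=H_{ux}$, the derivative of $F_K^\top HF_K$ in $K$ vanishes when $H$ is held fixed. By uniqueness in \eqref{eq:eval}, the derivatives of $P$ and $H$ in $K$ vanish too. Neither $P$ nor $H$ depends on $\Sigma$. Using $H_{uu}\Sigma=\frac\tau2I$, we obtain
\[
D_\pi\Phi\,(\dot K,\dot\Sigma)=\Big(\big(I-H_{uu}/\tr H_{uu}\big)\dot K,\ \frac n{n+1}\dot\Sigma\Big).
\]
This map has operator norm less than one. \qed

\subsection{Proof of Lemma \ref{lem:zero}}
At $\beta=0$ we have $H_{uu}=R$ and $H_{ux}=0$. So $K\leftarrow(I-R/\tr R)K$, and $K$ tends to $0$. The matrix $Y=\frac2\tau R^{1/2}\Sigma R^{1/2}$ is updated by $Y\leftarrow Y-(Y^2-Y)/(1+\tr Y)$. Each eigenvalue $y$ therefore satisfies
\[
y-1\leftarrow(y-1)\Big(1-\frac y{1+\tr Y}\Big).
\]
The eigenvalues move monotonically toward $1$, so they stay in a compact subset of $(0,\infty)$. The last factor is then bounded away from $1$, and $Y\to I$. \qed

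\section{Proofs in Section \ref{sec:sample}}\label{app:sample}
We use two standard results \cite{Hall}. The \emph{martingale strong law} says that a square-integrable martingale $N_T$ with predictable variation $\langle N\rangle_T$ satisfies $N_T=o(\langle N\rangle_T)+O(1)$ almost surely. The \emph{martingale central limit theorem} says that $Y_k/\sqrt k\Rightarrow\mathcal N(0,\mathcal B)$ if the averaged conditional covariances of the increments converge in probability to $\mathcal B$ and the conditional Lindeberg condition holds.

\subsection{Proof of Lemma \ref{lem:exc}}
(a) Given $x_0$ and the $M_i$, the density of $(u_0,\dots,u_t)$ is pointwise continuous in $\pi$. Scheff\'e's lemma and dominated convergence give continuity of $\nu_\pi$. A matrix $U$ lies in the kernel of $\Lambda(\pi)$ exactly when $z_t^\top Uz_t=0$ almost surely for all $t$, that is, when $U\perp\Z$.

(b) Let $U\in\Z$ have norm one. Given $x_0$, $\ell$ and the $M_i$, the number $\langle U,Z_1\rangle$ is a polynomial in the actions, which have a density. So it is either identically zero or almost surely nonzero. Hence $\mathbb P(\langle U,Z_1\rangle\ne0)$ does not depend on the policy.

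This probability is at least $\E\langle U,Z_1/|Z_1|\rangle^2$, computed under one fixed policy. If that expectation were zero, every partial sum of the terms $z_t^\top Uz_t$ would vanish almost surely, because $\ell$ is independent and takes every positive integer value. This would give $U\perp\Z$, a contradiction. By compactness, the probability is at least some $p_0>0$ for all unit $U\in\Z$.

So until $Z_1,\dots,Z_k$ span $\Z$, each episode raises the dimension of their span with conditional probability at least $p_0$. The time needed to span $\Z$ therefore has an exponential tail. From that time on $\hat L_k=\Pi L$. Also $\Pi_k=\Pi$, since the range of $\Lambda_k$ contains each $Z_i$ and lies in $\Z$. \qed

\subsection{Proof of Lemma \ref{lem:mart}}
Subtracting conditional means preserves the bound $|\xi_k|\lesssim\zeta_k$, because $\zeta_k\ge1$ and $\zeta_k$ is independent of $\F_{k-1}$. So assume that $\E[\xi_k|\F_{k-1}]=0$.

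(a) It suffices to treat one coordinate. Following \cite{Bercu}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
\[
\exp\Big(\eta Y_k-\frac{\eta^2}2\sum_{i\le k}\big(\xi_i^2+\E[\xi_i^2|\F_{i-1}]\big)\Big)
\]
is a supermartingale for each real $\eta$. For $j\ge0$, put $l_j=\log(4(j+1)^2/\kappa)$ and $\eta_j=(l_j2^{-j})^{1/2}$. By the maximal inequality and a union bound, with probability at least $1-\kappa$ the exponent stays below $l_j$ for all $k$, all $j$ and $\eta=\pm\eta_j$. For typical $k\in(2^{j-1},2^j]$, the sum in the exponent is $\lesssim2^j$. Hence $|Y_k|\lesssim l_j/\eta_j+\eta_j2^j\lesssim\sqrt{kb_k}$. Letting $\kappa\downarrow0$ gives the almost sure statement.

(b) The bound $|\xi_k|\lesssim\zeta_k$ gives the Lindeberg condition, and so the central limit theorem. For the second claim, we may assume $\mathcal A\succeq0$ by linearity.

First, $k^{-1}\sum_{i\le k}\mathcal A(\xi_i)\to\tr(\mathcal A\mathcal B)$ almost surely. To see this, split each term according to whether $\zeta_i\le c$. The martingale strong law applies to the bounded part. The other part and its conditional mean have averages with upper limit $\lesssim\E[\zeta_1^2;\zeta_1>c]$, which vanishes as $c\to\infty$. Summation by parts then gives $\sum_{k\le T}\mathcal A(\xi_k)/k=(\tr(\mathcal A\mathcal B)+o(1))\log T$.

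Next we telescope $\mathcal A(Y_k)/k$, as in \cite{Wei}:
\[
U_T:=\sum_{k=2}^T\frac{\mathcal A(Y_{k-1})}{k(k-1)}
=\sum_{k=1}^T\frac{\mathcal A(\xi_k)}k+2\sum_{k=2}^T\frac{\mathcal A(Y_{k-1},\xi_k)}k-\frac{\mathcal A(Y_T)}T .
\]
The middle sum is a martingale with predictable variation $\lesssim U_T$, so it is $o(U_T)+O(1)$. The last term is $O(\log\log T)$ by (a). Thus $U_T/\log T\to\tr(\mathcal A\mathcal B)$, which is equivalent to the claim.

(c) The variable $\zeta_1$ is a geometric sum of i.i.d.\ variables with an exponential moment, so it has one too. Apply Hoeffding's inequality to the variables $\min\{\zeta_i^2,k^{1/4}\}$. The probability that $k$ is not typical is at most
\[
k\,\mathbb P(\zeta_1>k^{1/8})+e^{-c\sqrt k}\lesssim e^{-c'k^{1/8}}.
\]
Summing over $k$ proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:err}}
The eigenvalues of every weight lie in $[1/\omega,\omega]$. For $h_2=h_2\Pi$ we have $\sum^{(k)}|h_2(\varphi)|^2\ge\lambda_k|h_2|^2$. For a unit vector $v\in\X\times\R^n$,
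\[
\textstyle\sum^{(k)}(v^\top s)^2\ge\sum^{(k)}(v^\top s)^4\ge\lambda_k|\Pi(vv^\top)|^2\gtrsim\lambda_k .
\]
The last step uses compactness, and the fact that $\Pi(vv^\top)=0$ would force $v^\top z_t=0$ for all $t$. So the eigenvalues of $\I_k$ are $\gtrsim\lambda_k$. The same bound shows that the observed vectors $s$ span $\X\times\R^n$, so $\hat M_k=\hat M_k\Pi'$.

Let $E=\hat M_k-M^\circ\Pi'$, so that $\hat e=e-Es$. The normal equations of the two regressions say that $\I_k(\hat\theta_k-\theta)=G_k+R_k$, where
\[
R_k(h)=\tfrac12\textstyle\sum^{(k)}\tr\big(Wh_2(\varphi)W(-Ese^\top-es^\top E^\top+E\varphi E^\top)\big).
\]
The matrix $\I_k$ is block diagonal, and $R_k$ has no $h_1$ component. So $|E|\lesssim|G_k|/\lambda_k$. For the plain critic $E=0$ and $R_k=0$. For the centred critic, the terms linear in $E$ are fixed multilinear functions of $h_2$, $E$ and $G'_k$. Hence
\[
|R_k|\lesssim|E||G_k'|+n_k|E|^2\lesssim n_kB_k^2/\lambda_k^2,
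\]
where we used $\lambda_k\le n_k$. Both bounds follow. \qed

\subsection{Proof of Lemma \ref{lem:asy}}
(a) By Lemma \ref{lem:exc} and Lemma \ref{lem:mart}(a), almost surely $\Pi_k=\Pi$ and $\lambda_k\gtrsim k$ for large $k$. Also $n_k=O(k)$ and $B_k^2=O(k\log\log k)$. Now apply Lemma \ref{lem:err}.

(b) By (a) and the continuity of $w$, the weights converge to $w(\V(\varphi))$, uniformly over $\varphi\in\Z$. By Lemma \ref{lem:exc}(a), $\nu_{\pi_k}\to\nu_{\pi_*}$ in total variation. So the conditional means of the increments of $\I_k$ converge to $\I$, and Lemma \ref{lem:mart}(a) gives $\I_k/k\to\I$. Lemma \ref{lem:err} shows that $\I\succ0$.

Within an episode the terms $g$ are martingale differences. The conditional covariance of $G_k-G_{k-1}$ is therefore $\int\E[g\otimes g|s]\,d\nu_{\pi_k}$, computed with the weights of episode $k$. This converges to $\mathcal B$. Finally, Lemma \ref{lem:err} gives
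\[
\hat\theta_k-\theta=\I^{-1}G_k/k+o(|G_k|/k)+O(k^{-1}\log\log k).
\]
By Lemma \ref{lem:mart}(b), the two error terms are $o(k^{-1/2})$ in probability, and the sum of their squares up to $T$ is $o(\log T)$ almost surely. The claims follow from Lemma \ref{lem:mart}(b) and the Cauchy--Schwarz inequality. \qed

\section{Proofs in Sections \ref{sec:lower} and \ref{sec:temp}}
\subsection{Proof of Lemma \ref{lem:gauss}}
(a) The vector $z_1$ has a density, so $\Z=\Sy^m$. The optimal policy is continuous in $\theta$ by Lemma \ref{lem:ric}, and it is a fixed point of RPG by Lemma \ref{lem:contr}. Locally it therefore equals the smooth fixed point of Theorem \ref{thm:rpg}, whose derivative is $J$. For $h=(0,\V)$ we have $\dot\G^*(\bar P)=\V^*(P^\gamma)\succ0$. Then \eqref{eq:J} gives $\dot P\succeq0$, $\dot H\succ0$ and $\dot\Sigma\neq0$. Hence $c_*>0$.

(b) We may assume that $\pi$ is admissible. The second term in \eqref{eq:gap} is $\gtrsim\min\{1,|\Sigma-\Sigma_*|^2\}$. This settles the case where $\Sigma$ lies outside a small neighbourhood of $\Sigma_*$. Inside that neighbourhood, $\E|z_0|^2\ge\tr\Sigma\gtrsim1$. So the eigenvalues of $S_\pi\succeq\gamma\E\V(z_0z_0^\top)$ are $\gtrsim1$, and the first term is $\gtrsim|K-K_*|^2$.

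(c) The log-likelihood ratio of the episode is the sum of those of its normalized transitions. On the ball, the first three parameter derivatives of the log-density of $y$ are $O(1+|y|^2)$, uniformly in $s$. So the sum is $O(|\theta'-\theta|\zeta_1)$, which bounds the second moment. Given $s$, the mean of one term is $\frac12\iota(\theta'-\theta)+O(|\theta'-\theta|^3)$ by Taylor's formula. Integrate against $\nu_\pi$ and apply Lemma \ref{lem:exc}(a). \qed

\subsection{Proof of Lemma \ref{lem:visit}}
Let $\mathcal P$ be the transition operator of the chain, and put $\psi_b(X)=|X|^{-b}$ for $b\in(0,1)$. The function $(\mu,\sigma)\mapsto\E|\mathcal N(\mu,\sigma^2)|^{-b}$ is Lipschitz on $\R\times[|C|,\infty)$. This follows by differentiating the Gaussian density and applying H\"older's inequality. Given $X_0=X$ and $\xi_0$, the ratio $X_1/X$ is Gaussian. Its mean and standard deviation differ from those of $a$ by $O(|\xi_0|/|X|)$, and its standard deviation is at least $|C|$. Hence
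\[
\mathcal P\psi_b(X)=\psi_b(X)\big(\E|a|^{-b}+O(1/|X|)\big).
\]
Fix $b\in(\alpha,1)$, so that $\gamma\E|a|^{-b}>1$, and put $\psi_\pm=\psi_\alpha\pm\psi_b$. Since $|X|^{-\alpha-1}=o(|X|^{-b})$, there is $c>0$ such that, for all large $r_0$,
\begin{equation}\label{eq:drift}
\gamma\mathcal P\psi_-\le\psi_--c\psi_b,\qquad\gamma\mathcal P\psi_+\ge\psi_+\qquad\text{on }\{|X|\ge r_0\}.
\end{equation}

We next control the point of entry into $(-r_0,r_0)$. If $|X_t|\ge r_0$, then $v_t\gtrsim r_0^2$ and $|\bar aX_t+B\xi_t|\lesssim\sqrt{v_t}$. So on $(-r_0,r_0)$, the conditional density of $X_{t+1}$ varies by at most a constant factor that does not depend on $r_0$. Conditionally on the past and on entry, $\psi_\alpha(X_{t+1})$ therefore has mean $\asymp r_0^{-\alpha}$, and $\psi_b(X_{t+1})$ has mean $\asymp r_0^{-b}$. Fix $r_0\ge1$ so large that the conditional means of both $\psi_-(X_{t+1})$ and $\psi_+(X_{t+1})$ lie between two positive constants $c_1$ and $c_2$.

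For $|X|<r_0$ the lemma is immediate. For $|X|\ge r_0$, sum \eqref{eq:drift} up to time $\min\{t,t_0\}$, and let $t\to\infty$. Since $0\le\psi_\pm\le2$ outside $(-r_0,r_0)$, we obtain
\[
c\,\E_X\sum_{t<t_0}\gamma^t\psi_b(X_t)+c_1\E_X\gamma^{t_0}\le\psi_-(X)\le|X|^{-\alpha}\le\psi_+(X)\le c_2\E_X\gamma^{t_0}.
\]
The last two inequalities give the second bound of the lemma. For the first bound, note that $\min\{1,X_t^{-2}\}\le\psi_b(X_t)$ before time $t_0$, and that the remaining terms contribute at most $\E_X\gamma^{t_0}/(1-\gamma)$. \qed

\end{document}
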